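# The Task Complexity of Meta Sparse Regression with Coefficient-Dependent Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In meta sparse regression, many tasks share a support of size $k$ and each supplies only $l$ samples. When the covariates are independent of the task coefficients, pooling recovers the support from few tasks, even for $l=1$. We ask how many tasks are needed when the covariance of a task may depend on its coefficients. For Gaussian designs with spectrum in $[1,\kappa]$ and $l$ below an explicit cutoff, we show that the *logarithm* of the optimal number of tasks is
$$k\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{l}$$
up to polylogarithmic factors. The upper bound comes from a reweighting estimator that tolerates any heterogeneity up to a polynomial level. The lower bound holds even when the pooled covariance is diagonal. If each coefficient varies by a constant amount across tasks, this law holds until the number of tasks has fallen to $\exp(k^{1/2+o(1)})$. It then drops abruptly to a quasi-polynomial.

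## 1 Introduction

The premise of **meta-learning** is that many tasks can make up for few samples per task. Wang and Honorio (2020) made this precise for sparse regression. Their task coefficients $\mathbf w^*+\Delta_i\in\mathbb R^p$ share a support of size $k$, and they apply the LASSO to the merged data. They obtain $T\in O(k\log p/l)$ tasks with $l$ constant. Earlier multi-task guarantees (Jalali et al., 2010; Negahban and Wainwright, 2011; Obozinski et al., 2011) require $l$ to grow with $T$.

Their model lets each task have its own covariate distribution and imposes mutual incoherence only on the pooled covariance. Their last simulation even lets the design depend on $\Delta_i$. The analysis, however, treats the products $XX^\top\Delta_i$ as centered. This holds under independence, and in that simulation it holds by symmetry. It can fail whenever the environment that changes the coefficients also changes the covariates. A natural question follows: **without this centering, how many tasks make up for having only $l$ samples in each?**

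Related work does not answer this question. Ramesh et al. (2021) allow $l<k$, but use standard Gaussian measurements. Econometric work allows coefficients to depend on regressors when there are at least as many observations per unit as coefficients (Chamberlain, 1992; Graham and Powell, 2012). Botosaru and Powell (2026) allow fewer observations by restricting that dependence. For a single task with unknown covariance, Kong and Valiant (2018) and Lu (2026) estimate functionals by approximating the inverse covariance. Used within each task, a polynomial approximation of degree $l$ leaves a bias that averaging over tasks does not remove.

**Table 1.** Number of tasks for common support recovery. Here $\vartheta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, and $\tilde\Theta$ hides powers of $\log k$.

| Result | Design | Number of tasks |
|---|---|---|
| Wang and Honorio (2020) | $XX^\top\Delta_i$ centered | $O(k\log p/l)$ |
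| Ramesh et al. (2021), $2\log p\le l<k$ | standard Gaussian | $O(k^2\log p/l^2)$ |
| Ours, $p\le e^k$ and $l$ as in Theorem 3.2 | may depend on $\Delta_i$ | $\exp\tilde\Theta(ke^{-\vartheta l})$ |

We make two contributions. First, we construct an estimator that is not limited by the approximation bias. It targets a positively weighted average of residual variances, which vanishes exactly on the true support. Second, we prove a matching lower bound. Together, the two show that the number of tasks decreases doubly exponentially in $l$, and they identify the rate $\vartheta$ exactly. We know of no earlier result of this form.

Several of our tools are borrowed. Chebyshev polynomials and median-of-means estimation are classical (Young, 1953; Nemirovsky and Yudin, 1983). Concentrating on nearly degenerate designs is related to the use of "stayers" by Graham and Powell (2012). Extrapolating generating functions appears in population recovery (Polyanskiy et al., 2017). Our lower bound compares two priors, as in moment matching (Wu and Yang, 2016), and uses signed Lévy measures in the spirit of Lindner et al. (2018).

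## 2 Method

### 2.1 Problem setting

The task parameters $(\Sigma_i,\Delta_i)$, $i=1,\dots,T$, are i.i.d. from an unknown joint distribution. Given these parameters, we observe independent samples
$$y_{i,a}=X_{i,a}^\top(\mathbf w^*+\Delta_i)+\epsilon_{i,a},\qquad X_{i,a}\sim N(0,\Sigma_i),\qquad a=1,\dots,l.$$
The noise $\epsilon_{i,a}\sim N(0,\sigma^2)$ is independent of everything else. We assume:

1. The support $S$ of $\mathbf w^*$ has size $k<p$, and $1\le|w_j^*|\le w_{\max}$ for $j\in S$.
2. The vector $\Delta_i$ is supported in $S$. Its entries have mean zero and are sub-Gaussian with variance proxy $\sigma_\Delta^2$, where $\sigma_\Delta\le k$.
3. $I\preceq\Sigma_i\preceq\kappa I$.

The numbers $\kappa>1$, $\sigma>0$ and $w_{\max}\ge1$ are fixed and known. Constants $c,C$ depend only on them and may change from line to line. Throughout, $k$ is sufficiently large.

Let $T^*$ be the least $T$ for which some estimator returns $S$ with probability at least $3/4$ in every such model. We write
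$$L=\log k,\qquad \vartheta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad H=\cosh(\vartheta l).$$
When discussing one task, we drop the index $i$ and put $\beta=\mathbf w^*+\Delta$. For a set $A$, $\Sigma_A$ is the corresponding principal submatrix.

**Remark 2.1 (Relation to the original model).** This is the model of Wang and Honorio (2020) with Gaussian covariates and noise, and with arbitrary dependence between $\Sigma_i$ and $\Delta_i$. Our upper bound needs no incoherence. In our lower bound, the pooled covariance satisfies the strongest form of incoherence.

### 2.2 Our method

We may assume $l\le\lceil L/\vartheta\rceil$ by discarding samples. Let $P_l$ be the Chebyshev polynomial of degree $l$, and set
$$R(\lambda)=\frac1H\,P_l\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right)=\prod_{j=1}^l\left(1-\frac{\lambda}{\rho_j}\right).$$
Then $R(0)=1$, every $\rho_j$ lies in $[1,\kappa]$, and $|R|\le1/H$ on $[1,\kappa]$.

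For complex $t$ with $|t|=k^{-l}$, define $\theta_a$ and $c_a$ by
$$q_t(\lambda):=\frac{1-tR(\lambda)}{1-t}=\prod_{a=1}^l(1+\theta_a\lambda),\qquad \frac1{q_t(\lambda)}=\sum_{a=1}^l\frac{c_a}{1+\theta_a\lambda}. \tag{1}$$
Section 4.1 shows that the roots are simple. Their order does not matter. For each task and each set $A$ of size $k$, compute
$$V_A(t)=(1-t)^{-k/2}\Big(\sum_{a=1}^lc_a(y_a^2-\sigma^2)\Big)\exp\Big(-\frac12\sum_{a=1}^l\theta_a\|X_{a,A}\|_2^2\Big).$$
Next, extrapolate to $t=1$. With $M=\lceil C_1(k/H+L)\rceil$ for a large constant $C_1$, put
$$U_A=\operatorname{Re}\sum_{r=1}^M\mu_rV_A(t_r),\qquad t_r=k^{-l}e^{2\pi\mathrm ir/M},\qquad \mu_r=\frac1M\sum_{m=0}^{M-1}t_r^{-m}.$$
Our estimator $\hat S$ minimizes, over $A$, the median-of-means of $U_A$ across tasks.

The idea is as follows. As $t\to1$, one $\theta_a$ tends to infinity, which amounts to conditioning one sample on $X_A=0$. This conditioning alone would favor some tasks over others by a factor $e^{\Theta(k)}$. The other $l-1$ samples reduce the factor to $e^{O(k/H)}$, and this determines the cost of extrapolation.

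## 3 Main results

We begin with the guarantee for our method.

**Theorem 3.1.** *For every $l\ge1$,*
$$\log T^*\le CL^2\big(ke^{-\vartheta l}+L\big)+\log\log p .$$

The bound is the same for all $\sigma_\Delta\le k$. The next theorem shows that its main term is optimal. The proof is in Appendices A and B.

**Theorem 3.2.** *Suppose that $l\ge1$ and*
$$e^{\vartheta l}\le\min\{\sigma_\Delta\sqrt k/L^3,\ k/L^{12}\}.$$
*Then*
$$\log T^*\ge ke^{-\vartheta l}/L^{10}.$$
*This holds even for testing between two known models with $\mathbf w^*\in\{0,1\}^p$ and diagonal pooled covariance $\mathbb E\Sigma_i$.*

Some condition involving $\sigma_\Delta$ is necessary, because the bias of polynomial approximation eventually falls below the signal. The following routine consequence of Chebyshev iteration is proved in Appendix C.

**Proposition 3.3.** *If $e^{\vartheta l}\ge C(1+\sigma_\Delta)\sqrt k$, then $\log T^*\le CL^2+\log\log p$.*

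The three statements combine into a phase diagram.

**Corollary 3.4.** *Let $k\to\infty$ with $p\le e^k$ and $\sigma_\Delta\asymp k^h$, where $0\le h<1$. Suppose that $\vartheta l/\log k\to\tau$, and put $\tau_c=\min\{1,\frac12+h\}$. Then*
$$\log T^*=\begin{cases}k^{1-\tau+o(1)},&\tau<\tau_c,\\ O(\log^3k),&\tau>\tau_c.\end{cases}$$

**Remark 3.5 (Constant heterogeneity).** For constant $\sigma_\Delta$, a constant $l$ requires $\exp(k^{1-o(1)})$ tasks. The exponent of $k$ decreases linearly in $l$ to $1/2$, and then jumps to $0$ at $l\sim\log k/(2\vartheta)$. The jump disappears when $h\ge1/2$.

## 4 Proof of Theorem 3.1

We use the standard median-of-means guarantee. Suppose that $n$ real statistics have variances at most $v$, and that $\varepsilon^2\le v$. Then $C(v/\varepsilon^2)\log(2n)$ independent copies suffice to estimate all their means within $\varepsilon$, with probability at least $3/4$.

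Our assumptions also give $\mathbb E\|\beta\|_2^4\le k^C$.

### 4.1 The roots and the second moment

Let $|t|=k^{-l}$, and let $-1/\theta$ be a root of $q_t$. Then $tR(-1/\theta)=1$, that is,
$$\theta^l=t\prod_j(\theta+1/\rho_j).$$
Hence $|\theta|\le(|\theta|+1)/k$, so $|\theta|\le1/(k-1)$. Logarithmic differentiation of $R$ gives
$$q_t'(-1/\theta)=\frac{\theta}{1-t}\sum_{j=1}^l\frac1{1+\theta\rho_j}.$$
Every term in the sum has real part at least $1/2$. The roots are therefore simple, and $c_a=\theta_a/q_t'(-1/\theta_a)$ satisfies $|c_a|\le4/l$. Evaluating (1) at $\lambda=0$ gives $\sum_ac_a=1$.

Given the task,
$$\mathbb E\exp\big(2\|X_A\|_2^2/(k-1)\big)\le\big(1-4\kappa/(k-1)\big)^{-k/2}\le C.$$
Also $|1-t|^{-k/2}\le C$. Applying Cauchy–Schwarz conditionally on the task, and using $l\le CL$, we obtain
$$\mathbb E|V_A(t)|^2\le C^l\,\mathbb E(1+\|\beta\|_2^2)^2\le k^C. \tag{2}$$

### 4.2 The expectation

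Fix a task and a set $A$. Write $X^\top\beta=X_A^\top b+e$, where $e$ is independent of $X_A$ and has variance $r_A$. Then $r_A+b^\top\Sigma_Ab\le\kappa\|\beta\|_2^2$. For $|\theta|<1/\kappa$, Gaussian integration gives
$$\mathbb Ee^{-\theta\|X_A\|_2^2/2}=\det(I+\theta\Sigma_A)^{-1/2},$$
$$\mathbb E\big[(y^2-\sigma^2)e^{-\theta\|X_A\|_2^2/2}\big]=\det(I+\theta\Sigma_A)^{-1/2}\big(r_A+b^\top\Sigma_A(I+\theta\Sigma_A)^{-1}b\big).$$
Powers of determinants are defined eigenvalue by eigenvalue with the principal branch. The branches are compatible with the product in (1), since $\sum_a|\theta_a|=o(1)$.

We multiply over the $l$ independent samples, apply both identities in (1), and average over tasks. This yields $\mathbb EV_A(t)=\Psi_A(t)$, where
$$\Psi_A(t)=\mathbb E\Big[\det\big(I-tR(\Sigma_A)\big)^{-1/2}\Big(r_A+(1-t)\,b^\top\Sigma_A\big(I-tR(\Sigma_A)\big)^{-1}b\Big)\Big].$$
This formula defines a holomorphic function on $|t|<H$. At $t=1$ the term containing $b$ vanishes:
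$$\Psi_A(1)=\mathbb E\big[\det(I-R(\Sigma_A))^{-1/2}\,r_A\big].$$

If $A=S$, then $r_A=0$. Otherwise $A$ misses some $j\in S$. The conditional covariance of $X_{A^c}$ given $X_A$ is at least $I$, so $\mathbb Er_A\ge\mathbb E\beta_j^2\ge1$. The weight is at least $(1+1/H)^{-k/2}$. Therefore
$$\Psi_S(1)=0,\qquad \Psi_A(1)\ge g:=e^{-k/H}\quad\text{for }A\ne S. \tag{3}$$

### 4.3 Extrapolation

Put $r_0=\kappa/(\kappa-1)>1$. Since $H\ge(\kappa+1)/(\kappa-1)$, we have $r_0/H\le\kappa/(\kappa+1)$. Thus $|\Psi_A(t)|\le k^Ce^{Ck/H}$ for $|t|\le r_0$. By Cauchy's estimate, the $m$-th Taylor coefficient of $\Psi_A$ has modulus at most $k^Ce^{Ck/H}r_0^{-m}$.

Orthogonality of the roots of unity gives
$$\sum_r\mu_rt_r^m=k^{-lM\lfloor m/M\rfloor}.$$
This equals $1$ for $m<M$ and lies in $[0,1]$ otherwise. Consequently, for $C_1$ large enough,
$$|\mathbb EU_A-\Psi_A(1)|\le k^Ce^{Ck/H}\sum_{m\ge M}r_0^{-m}\le g/5.$$

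Since $\sum_r|\mu_r|\le Mk^{lM}$, (2) gives $\mathbb EU_A^2\le e^{ClLM}$. There are at most $p^k$ sets $A$. Hence $e^{ClLM}\log p$ tasks suffice to estimate every $\mathbb EU_A$ within $g/5$. On that event, (3) gives $\hat S=S$.

Finally, $l\le CL$ and $H\ge e^{\vartheta l}/2$ give the stated bound. If samples were discarded, then $k/H\le2$, and the bound again follows. ∎

## 5 Discussions

Under arbitrary dependence between designs and coefficients, tasks can still replace samples, but at a steep price. For constant $\sigma_\Delta$, Corollary 3.4 shows that $\exp(k^\gamma)$ tasks, with $0<\gamma<1$, must each contain
$$\big(\min\{1-\gamma,\tfrac12\}+o(1)\big)\frac{\log k}{\vartheta}$$
samples, and that this many suffice. Mutual incoherence of the pooled covariance does not lower this requirement. The centering of $XX^\top\Delta_i$ is therefore essential to the few-shot guarantee for the pooled LASSO.

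Some questions remain open. Our bounds on $\log T^*$ differ by polylogarithmic factors, which we have not optimized. For constant $\sigma_\Delta$, the jump is located only within $O(\log\log k)$ values of $l$. Our estimator uses Gaussianity and searches over all supports, so its guarantee is statistical rather than computational.

## References

- Botosaru, I. and Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.
- Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*.
- Charles, Z. and Konečný, J. (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
- Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*.
- Jalali, A., Ravikumar, P., Sanghavi, S. and Ruan, C. (2010). A dirty model for multi-task learning. *NeurIPS*.
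- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Lindner, A., Pan, L. and Sato, K. (2018). On quasi-infinitely divisible distributions. *Trans. Amer. Math. Soc.*
- Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
- Negahban, S. and Wainwright, M. J. (2011). Simultaneous support recovery in high dimensions. *IEEE Trans. Inf. Theory*.
- Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Ramesh, L., Murthy, C. R. and Tyagi, H. (2021). Phase transitions for support recovery from Gaussian linear measurements. arXiv:2102.00235.
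- Wang, Z. and Honorio, J. (2020). The sample complexity of meta sparse regression. arXiv:2002.09587.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*

## Appendix A. A signed measure for Theorem 3.2

Assume the hypothesis of Theorem 3.2, which implies $l\le L/\vartheta$. Let $\lambda_0<\dots<\lambda_l$ be the extremal points of $P_l$, rescaled to the interval $[1+1/L,\kappa-1/L]$. Let $\gamma_j$ be the Lagrange weights at zero:
$$\sum_{j=0}^l\gamma_jf(\lambda_j)=f(0)\qquad\text{whenever }\deg f\le l. \tag{4}$$
Both the weights and the values of the rescaled $P_l$ at these nodes alternate in sign. Hence
$$\Gamma:=\sum_j|\gamma_j|=\cosh\big(l(\vartheta+O(1/L))\big)\asymp e^{\vartheta l}.$$

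Put $\delta=1/(\Gamma L^3)$. For $\psi:\mathbb Z^l\to\mathbb R$ and $u=(u_1,\dots,u_l)$, write
$$\|\psi\|_\delta=\sum_n|\psi(n)|e^{\delta\|n\|_1},\qquad \hat\psi(u)=\sum_n\psi(n)u^n,\qquad u^n=\prod_{j=1}^lu_j^{n_j}.$$
We always set $u_0=1$.

**Lemma A.1.** *There are real functions $\psi_0,\dots,\psi_l$ on $\mathbb Z^l$ with $\sum_n\psi_j(n)=0$ and $\|\psi_j\|_\delta\le C/L$ such that, whenever $\max_r|\log u_r|\le\delta$,*
$$\Big|\hat\psi_j(u)-\Big(\frac{u_j}{\sum_{r=0}^l\gamma_ru_r}-1\Big)\Big|\le e^{-k}.$$

*Proof.* Consider the $2\pi$-periodic functions
$$\chi(\omega)=1-\tanh^{2k}\Big(\frac{\sin(\omega/2)}{2\delta}\Big),\qquad z(\omega)=(e^{\mathrm i\omega}-1)\chi(\omega).$$
For $|\operatorname{Im}\omega|\le2\delta$, the argument $\zeta$ of $\tanh$ satisfies $|\operatorname{Im}\zeta|\le\pi/4$. In that strip, $|\tanh\zeta|\le1$ and $|1-\tanh^2\zeta|\le4e^{-2|\operatorname{Re}\zeta|}$. So $z$ is holomorphic for $|\operatorname{Im}\omega|\le2\delta$, and for $|\operatorname{Re}\omega|\le\pi$,
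$$|z(\omega)|\le C(|\operatorname{Re}\omega|+\delta)\min\big\{2,\ 4ke^{-|\operatorname{Re}\omega|/(\pi\delta)}\big\}.$$
The integral of this bound over a period is at most $C\delta^2L^2$. Shifting the contour to $\operatorname{Im}\omega=\pm2\delta$ bounds the $n$-th Fourier coefficient of $z$ by $C\delta^2L^2e^{-2\delta|n|}$. These coefficients are real, since $z(-\omega)=\overline{z(\omega)}$ for real $\omega$.

For $j\ge1$, let $z_j$ be this coefficient sequence placed on the $j$-th axis of $\mathbb Z^l$, and let $z_0=0$. Then
$$\|z_j\|_\delta\le C\delta L^2=C/(\Gamma L).$$
For complex $|\omega|\le\delta$ we have $|\zeta|\le0.3$, so $|1-\chi(\omega)|\le e^{-2k}$. Thus $|\hat z_j(u)-(u_j-1)|\le e^{-2k}$ for the $u$ in the statement.

The norm $\|\cdot\|_\delta$ is submultiplicative under convolution. The function $w=\sum_r\gamma_rz_r$ has norm at most $C/L$. Writing $\mathbf 1_0$ for the unit mass at zero, we may therefore define, by a Neumann series,
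$$\psi_j=(z_j-w)*(\mathbf 1_0+w)^{-1}.$$
It has norm at most $C/L$, and $\hat\psi_j=(1+\hat z_j)/(1+\hat w)-1$. Since $\sum_r\gamma_r=1$, the approximation error is at most $C\Gamma e^{-2k}\le e^{-k}$. At $u=(1,\dots,1)$ every $\hat z_j$ vanishes, so $\psi_j$ has total mass zero. ∎

## Appendix B. Proof of Theorem 3.2

We construct two models, indexed by $s=\pm1$, in which random changes of the spectrum conceal the support. Keep the notation of Appendix A and set
$$d=k-1,\qquad m=\Big\lfloor\frac d{l+1}\Big\rfloor,\qquad N=\Big\lfloor\frac k{\Gamma L^5}\Big\rfloor,$$
$$b=L^{-2},\qquad K=\frac{4\kappa\Gamma}b,\qquad \nu=\frac{1+\kappa}4-(l+1)b^2.$$
Then $N\ge cL^7$ and $\delta m\ge cNL$.

### B.1 A family of tasks

Fix $x\in[-\Gamma,\Gamma]^{l+1}$ and $n\in\mathbb Z^l$ with $\|n\|_1\le m/4$. Let $W^\circ\in\mathbb R^d$ have independent centered Gaussian coordinates, of which $m_j$ have variance $\lambda_j$, where
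$$m_j=m-2n_j\quad(j\ge1),\qquad m_0=d-lm+2\sum_{j\ge1}n_j.$$
Every $m_j$ is at least $m/2$. Let $g_j,g_j'$ be two standardized coordinates from the $j$-th group. Define
$$e_j=(x_j-s\nu\gamma_j)/b,\qquad h_j=(K^2-e_j^2)^{1/2},$$
and note that $|e_j|\le K/2$. With independent $\zeta\sim N(0,\nu)$ and $\epsilon\sim N(0,\sigma^2)$, put
$$Z=b\sum_jg_j+\zeta,\qquad Y=\sum_j(e_jg_j+h_jg_j')+s\zeta+\epsilon.$$

Let $W=OW^\circ$, where the orthogonal matrix $O$ is Haar distributed and drawn once per task. Let $Z'\sim N(0,(1+\kappa)/4)$ be independent. The observations are
$$X=(W,\ Z'+Z,\ Z'-Z,\ X_{k+2},\dots,X_p),\qquad y=\mathbf 1^\top W+Z'+Y,$$
where the remaining covariates are independent standard normals. We check the three assumptions.

**Support.** The variable $Y-sZ-\epsilon$ is a linear function $\Delta^\top W$ of $W$. Hence $y=\mathbf 1^\top W+(Z'+sZ)+\Delta^\top W+\epsilon$. So $\mathbf w^*$ is the indicator of $\{1,\dots,d\}\cup\{k\}$ if $s=1$, and of $\{1,\dots,d\}\cup\{k+1\}$ if $s=-1$.

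**Heterogeneity.** We have
$$\|\Delta\|_2^2\le\sum_j\big((e_j-sb)^2+h_j^2\big)\le2(l+1)K^2\le C\Gamma^2L^5\le\sigma_\Delta^2d.$$
Given $(x,n)$, the vector $\Delta$ is uniform on a sphere in $\mathbb R^d$. Its entries are therefore centered and sub-Gaussian with variance proxy $\|\Delta\|_2^2/d\le\sigma_\Delta^2$.

**Spectrum.** The variables $Z'\pm Z$ are uncorrelated and have variance $(1+\kappa)/2$. Their cross-covariance with $W$ has operator norm at most $Cb\sqrt{l+1}\le1/L$. Thus $I\preceq\Sigma\preceq\kappa I$. Averaging over $O$ makes the covariance diagonal.

All these properties persist under mixing over $(x,n)$.

Let $\mathbf W\in\mathbb R^{l\times d}$ and $\mathbf V\in\mathbb R^{l\times2}$ collect the $l$ samples of $W$ and of $(Z,Y)$. The data of a task are a fixed function of $(\mathbf W,\mathbf V)$ and of independent variables whose law does not depend on $s$. Put $G=\mathbf W\mathbf W^\top$. Given $(G,\mathbf V)$, the matrix $\mathbf W$ is uniform on its orbit under right multiplication by orthogonal matrices. It therefore suffices to compare the laws of $(G,\mathbf V)$.

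### B.2 The characteristic function

For real symmetric $\Omega\in\mathbb R^{l\times l}$ and $\xi\in\mathbb R^{l\times2}$, let
$$\varphi_{s,x,n}=\mathbb E\exp\big(-\tfrac{\mathrm i}2\operatorname{tr}\Omega G+\mathrm i\langle\xi,\mathbf V\rangle\big).$$
An orthogonal transformation of the $l$ samples preserves their law. We may thus take $\Omega=\operatorname{diag}(\omega_a)$ and rotate $\xi$ accordingly, with rows $\xi_a=(\xi_{a1},\xi_{a2})$. Gaussian integration gives
$$\varphi_{s,x,n}=\prod_{a=1}^l\bigg[\prod_{j=0}^l(1+\mathrm i\lambda_j\omega_a)^{-m_j/2}\bigg]\exp\bigg(-\frac12\xi_a^\top\Big[Q_s+\sum_{j=0}^l\frac{D_j}{1+\mathrm i\lambda_j\omega_a}\Big]\xi_a\bigg), \tag{5}$$
where
$$Q_s=\begin{pmatrix}\nu&s\nu\\s\nu&\nu+\sigma^2\end{pmatrix}\succeq cI,\qquad D_j=\begin{pmatrix}b^2&be_j\\be_j&K^2\end{pmatrix}\succeq\frac12\begin{pmatrix}b^2&0\\0&K^2\end{pmatrix}.$$
In particular,
$$|\varphi_{s,x,n}|\le(1+\|\Omega\|_F^2)^{-d/4}e^{-c\|\xi\|_F^2}. \tag{6}$$

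Define
$$q(\lambda)=\prod_a(1+\mathrm i\lambda\omega_a),\qquad u_j=\frac{q(\lambda_j)}{q(\lambda_0)},\qquad f_j=q(\lambda_j)-1,\qquad \eta_j=\sum_a\frac{\xi_{a1}\xi_{a2}}{1+\mathrm i\lambda_j\omega_a}.$$
Both $q(\lambda)$ and $q(\lambda)/(1+\mathrm i\lambda\omega_a)$ are polynomials of degree at most $l$ that equal $1$ at zero. Applying (4) to them gives
$$f_j=\frac{u_j}{\sum_r\gamma_ru_r}-1,\qquad \sum_a\xi_{a1}\xi_{a2}=\sum_j\gamma_j(1+f_j)\eta_j. \tag{7}$$
These identities are where the restriction to $l$ samples is used.

By (7), the off-diagonal entries of $Q_s$ and $D_j$ contribute $-\sum_j(x_j+s\nu\gamma_jf_j)\eta_j$ to the exponent in (5). Hence
$$\varphi_{s,x,n}=\varphi_*\,u^n\exp\Big(-\sum_j(x_j+s\nu\gamma_jf_j)\eta_j\Big). \tag{8}$$
Here $\varphi_*$ is (5) with $n=0$ and the off-diagonal entries deleted. It does not depend on $(s,x,n)$, and $|\varphi_*u^n|\le1$ whenever $\|n\|_1\le m/4$.

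### B.3 The two priors

Draw $x_0,\dots,x_l$ independently from $N(0,\Gamma^2/N)$. If $\|x\|_\infty\le\Gamma$, draw $n\in\mathbb Z^l$ from the compound Poisson distribution with jump intensity
$$\pi_{s,x}=\frac{\nu N}{\Gamma^2}\sum_j\Big(\Gamma|\gamma_j||\psi_j|-s\gamma_jx_j\psi_j\Big).$$
This intensity is nonnegative, and $\|\pi_{s,x}\|_\delta\le CN/L$ by Lemma A.1. Therefore
$$\mathbb E\big[e^{\delta\|n\|_1}\mid x\big]\le e^{CN/L}. \tag{9}$$
For $\max_r|\log u_r|\le\delta$, the compound Poisson formula and $\sum_n\psi_j(n)=0$ give
$$\mathbb E[u^n\mid x]=\exp\Big(\Lambda(u)-\frac{s\nu N}{\Gamma^2}\sum_j\gamma_jx_j\hat\psi_j(u)\Big), \tag{10}$$
where $\Lambda$ does not depend on $(s,x)$ and $|\Lambda(u)|\le CN/L$.

Let $\mathcal G$ be the event that $\|x\|_\infty\le\Gamma$ and $\|n\|_1\le m/8$. By Gaussian tails, (9) and $\delta m\ge cNL$,
$$\mathbb P(\mathcal G^c)\le2(l+1)e^{-N/2}+e^{-N}\le e^{-N/3}.$$

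We add one smoothing step. Let $n'$ be an independent sum of $N$ uniform variables on $\{0,\dots,J-1\}$, where $J=\lceil\sqrt L/\delta\rceil$. Then $0\le n'\le NJ\le m/8$.

Model $s$ draws $(x,n)$ conditionally on $\mathcal G$, adds $n'$ to $n_l$, and generates the task of Section B.1. Its characteristic function differs by at most $e^{-N/3}$ from
$$\Phi_s=\mathbb E\big[u_l^{n'}\big]\cdot\mathbb E\big[\mathbf 1_{\mathcal G}\,\varphi_{s,x,n}\big]. \tag{11}$$

### B.4 Comparison of the characteristic functions

We prove that, at every frequency,
$$|\Phi_1-\Phi_{-1}|\le Ce^{-cN/L^2}. \tag{12}$$
Put $\Xi=\sum_a(b^2\xi_{a1}^2+K^2\xi_{a2}^2)$.

**Case 1: $\|\Omega\|_F^2>\delta/L^2$.** By (6), $|\Phi_s|\le e^{-ck\delta/L^2}\le e^{-cN}$.

In the remaining cases $\|\Omega\|_F^2\le\delta/L^2$. Then $|\operatorname{tr}\Omega|=o(1)$, and Taylor expansion gives
$$\log u_j=\mathrm i(\lambda_j-\lambda_0)\operatorname{tr}\Omega+O(\delta/L^2). \tag{13}$$

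**Case 2: $\Xi>N/L^2$.** Since $\operatorname{Re}(1+\mathrm i\lambda_j\omega_a)^{-1}\ge1/2$, (5) gives $|\Phi_s|\le e^{-\Xi/8}$.

**Case 3: $|\operatorname{tr}\Omega|>\delta/(4\kappa)$.** By (13), $|u_l-1|\ge c\delta$ and $|u_l|^J\le2$. Hence (11) gives
$$|\Phi_s|\le\Big|\frac{u_l^J-1}{J(u_l-1)}\Big|^N\le(C/\sqrt L)^N\le e^{-N}.$$

**Case 4: all other frequencies.** Here $|\log u_j|\le\delta/2$ by (13). Lemma A.1 and (7) then give
$$|\hat\psi_j(u)-f_j|\le e^{-k},\qquad |f_j|+|\hat\psi_j(u)|\le C/L.$$
Also $|\eta_j|\le\Xi/(2bK)\le N/(\Gamma L^2)$. By (8), $\Phi_s=\varphi_*\mathbb E[u_l^{n'}]\,I_s$, where the prefactor has modulus at most one and does not depend on $s$, and
$$I_s=\mathbb E\Big[\mathbf 1_{\mathcal G}\,u^n\exp\Big(-\sum_j(x_j+s\nu\gamma_jf_j)\eta_j\Big)\Big].$$

First we remove the restriction on $n$. For $\|x\|_\infty\le\Gamma$, the exponential has modulus at most $e^{CN/L}$. By (9),
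$$\mathbb E\big[|u^n|\mathbf 1\{\|n\|_1>m/8\}\mid x\big]\le e^{CN/L-\delta m/16}\le e^{-N}.$$
Using (10), we conclude that $I_s$ is within $e^{-N/2}$ of
$$e^{\Lambda-s\nu\sum_j\gamma_jf_j\eta_j}\ \mathbb E\Big[\mathbf 1\{\|x\|_\infty\le\Gamma\}\,e^{-\sum_j\alpha_jx_j}\Big],\qquad \alpha_j=\eta_j+\frac{s\nu N}{\Gamma^2}\gamma_j\hat\psi_j. \tag{14}$$

Next we remove the restriction on $x$. The first factor in (14) has modulus at most $e^{CN/L}$. Since $\Gamma\sum_j|\alpha_j|\le CN/L$,
$$\mathbb E\big|e^{-\sum_j\alpha_jx_j}\big|^2\le\exp\Big(\frac{2\Gamma^2}N\sum_j|\alpha_j|^2\Big)\le e^{CN/L^2}.$$
By Cauchy–Schwarz, deleting the indicator changes (14) by at most $e^{-N/5}$.

The unrestricted Gaussian expectation equals $\exp\big(\frac{\Gamma^2}{2N}\sum_j\alpha_j^2\big)$. Expanding the squares gives
$$I_s=\exp\Big(E_0+s\nu\sum_j\gamma_j\eta_j(\hat\psi_j-f_j)\Big)+O(e^{-N/5}),$$
where
$$E_0=\Lambda+\frac{\Gamma^2}{2N}\sum_j\eta_j^2+\frac{\nu^2N}{2\Gamma^2}\sum_j\gamma_j^2\hat\psi_j^2.$$
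The term $E_0$ does not depend on $s$, and $|E_0|\le CN/L$. The term that depends on $s$ has modulus at most $CNe^{-k}$. Since $N\le k$, it follows that $|I_1-I_{-1}|\le Ce^{-N/5}$. This proves (12).

### B.5 Total variation

The statistic $(G,\mathbf V)$ lies in a Euclidean space of dimension $D=l(l+1)/2+2l\le CL^2$. By (11) and (12), its two characteristic functions differ uniformly by at most $\varepsilon=e^{-cN/L^2}$.

Both characteristic functions obey (6). The right side of (6) has integral at most $C^D$, because $d\ge4D$. By Plancherel's theorem, the two densities therefore differ in $L^2$ by at most $C^D\sqrt\varepsilon$.

In both models the second moment of $(G,\mathbf V)$ is at most $k^C$. We apply Cauchy–Schwarz inside the ball of radius $\varrho$ and Markov's inequality outside it:
$$\mathrm{TV}\le C^D\varrho^{D/2}\sqrt\varepsilon+k^C\varrho^{-2}.$$
Taking $\varrho=\varepsilon^{-1/(2D)}$ and using $N\ge cL^7$ gives $\mathrm{TV}\le e^{-cN/L^4}$.

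For $T$ independent tasks, the total variation is at most $Te^{-cN/L^4}$. Success probability $3/4$ under both supports requires it to be at least $1/2$. Thus
$$\log T^*\ge cN/L^4-\log2\ge ke^{-\vartheta l}/L^{10}.\qquad∎$$

## Appendix C. Proof of Proposition 3.3

We use local gradient steps, whose mean is a polynomial in the task covariance (see Charles and Konečný, 2021), with the Chebyshev step sizes of Young (1953). Keep the least number $l$ of samples that satisfies the hypothesis, so that $l\le CL$.

For each task and each set $A$ with $|A|\le2k$, start at $v_0=0$ and iterate
$$v_a=v_{a-1}+\rho_a^{-1}X_{a,A}\big(y_a-X_{a,A}^\top v_{a-1}\big),\qquad a=1,\dots,l.$$
Suppose that $A\supseteq S$. Independence of the samples gives $\mathbb E[v_l\mid\text{task}]=\beta_A-R(\Sigma_A)\beta_A$. Hence
$$\|\mathbb Ev_l-\mathbf w_A^*\|_2\le\frac{\mathbb E\|\beta\|_2}H\le\frac{(w_{\max}+\sigma_\Delta)\sqrt k}H\le\frac14.$$
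Gaussian fourth moments give
$$\mathbb E\|v_a-\beta_A\|_2^2\le Ck\big(1+\mathbb E\|v_{a-1}-\beta_A\|_2^2\big),$$
so $\mathbb E\|v_l\|_2^2\le e^{CL^2}$.

With $e^{CL^2}\log p$ tasks, median-of-means therefore estimates every coordinate of $\mathbb Ev_l$ within $1/8$, simultaneously for all such $A$, with probability at least $3/4$. Let $\hat S(A)$ be the set of coordinates whose estimate exceeds $1/2$ in absolute value. On this event, $\hat S(A)=S$ whenever $A\supseteq S$.

It follows that $S$ is the unique set $B$ of size $k$ such that $\hat S(B\cup B')=B$ for all sets $B'$ of size $k$. Indeed, $S$ has this property, and any other $B$ fails it at $B'=S$. ∎
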